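\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\title{Regularization Paths for Convex Relaxations of\\Submodular Functions: The Exceptional Exponents $2$ and $\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\out}{out}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle

\begin{abstract}
The proximal operator of the $\ell_p$-relaxation $\Omega_{F,p}$ of a graph-representable submodular function is computed from a chain of minimum cuts. We ask how this chain varies with the regularization parameter, and find three different answers depending on $p$. For $p=2$, one parametric maxflow gives the whole regularization path, and each of the $d$ coordinates moves linearly to zero. We prove that the norms $\Omega_{F,2}$ with $F$ submodular are the only absolute norms with such paths. For every $p\neq 2$, a single path of a weighted group penalty can visit all subsets of the variables as cuts. For unweighted groups, the number of knots is polynomially bounded if and only if $p\in\{2,\infty\}$. For every other exponent, $2d$ groups of size two already produce $2^{\Omega(\sqrt d)}$ knots, and it is NP-hard to decide whether one given coordinate ever exceeds another.
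\end{abstract}

\section{Introduction}
\label{sec:intro}

Structured sparsity-inducing penalties, such as the group Lasso \cite{YL06} and its overlapping variants \cite{MJOB11}, are rarely used with a single value of the regularization parameter $\lambda$. One usually inspects the solution as a function of $\lambda$, which is called the regularization path. The cost of following this path exactly is governed by its number of knots \cite{TT11,MY12}.

A large family of such penalties consists of the norms $\Omega_{F,p}$, which relax a submodular function $F$ of the support combined with an $\ell_p$-norm \cite{Bac10,OB12}. Kawahara~\&~Yamaguchi~(2015)~\cite{KY15} solved the proximal problem for these norms by parametric maxflow whenever $F$ is graph-representable. The parameter of their flow problem is an internal threshold, and $\lambda$ stays fixed. The exponent plays a small role in their method. One scalar equation has a closed-form solution for $p=2$ and $p=\infty$, and a line search takes its place for the other exponents.

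This paper asks what happens to their chain of minimum cuts when $\lambda$ moves as well. Can one parametric flow serve for all $\lambda$? And are the exponents $2$ and $\infty$ only algebraically convenient, or do they differ from the others combinatorially? Table~\ref{tab:summary} summarizes the answer.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|ccc}
 & $p=2$ & $p=\infty$ & any other $p>1$\\ \hline
unweighted groups & $\le d$ & $\le 2d|\mathcal{G}|$ & $2^{\Omega(\sqrt d)}$ with $|\mathcal{G}|=2d$\\
weighted groups & $\le d$ & $\Omega(2^d/\sqrt d)$ & $\Omega(2^d/\sqrt d)$
\end{tabular}
\caption{Worst-case number of knots of $\lambda\mapsto\prox_{\lambda\Omega_{F,p}}(\bs z)$ for a family $\mathcal{G}$ of groups of $d$ variables.}
\label{tab:summary}
\end{table}

Our contribution has three parts. (i)~The main result concerns the unweighted group penalty, which is the running example of \cite{KY15}. Its paths have polynomially many knots exactly when $p\in\{2,\infty\}$, and for all other exponents a simple question about the path is NP-hard (Theorems~\ref{th:unweighted} and~\ref{th:hard}). There is no design matrix and there are no weights in these instances, so all the numerical information is carried by the data $\bs z$. (ii)~If weights are allowed, then for every $p\neq2$ one path can contain all $2^d-1$ nonempty cuts (Theorem~\ref{th:weighted}). (iii)~The behavior at $p=2$ characterizes the penalties: an absolute norm shrinks every coordinate linearly to zero if and only if it is $\Omega_{F,2}$ for a submodular $F$ (Theorem~\ref{th:straight}). The upper bounds in the table follow from known ideas, and we prove them to complete the classification.

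Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:formulation} describes the path as a minimum-cut problem with two parameters. Short paths are treated in Section~\ref{sec:short} and long paths in Section~\ref{sec:long}. We discuss earlier work in Section~\ref{sec:related} and open questions in Section~\ref{sec:concl}. Appendix~\ref{app:counter} specifies the instance behind the main result, and Appendix~\ref{app:proofs} contains the proofs.

\section{Notations and Preliminaries}
\label{sec:notation}

We recall the penalties in Section~\ref{ssec:submo}, and define the quantities to be counted in Section~\ref{ssec:path}.

\subsection{Submodular Functions and Penalties}
\label{ssec:submo}

Let $V:=\{1,\dots,d\}$. For $\bs x\in\R^V$ and $A\subseteq V$, we write $\bs x(A):=\sum_{i\in A}x_i$, and $\bs x_A$ is the vector obtained by setting the entries outside $A$ to zero. Unless stated otherwise, $F\colon2^V\to\R$ is nondecreasing and submodular, with $F(\emptyset)=0$ and $F(\{i\})>0$ for all $i$. Let
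\[
P_+(F):=\{\,\bs t\in\R_+^V\mid \bs t(A)\le F(A)\ (\forall A\subseteq V)\,\}.
\]
For $p\in(1,\infty]$ and $1/p+1/r=1$, the penalty of \cite{OB12} is the norm
\[
\Omega_{F,p}(\bs w):=\max_{\bs t\in P_+(F)}\sum_{i\in V}t_i^{1/r}|w_i|.
\]
Its dual unit ball is $\{\,\bs s\mid\|\bs s_A\|_r^r\le F(A)\ (\forall A\subseteq V)\,\}$. A {\em group function} has the form
\[
F(A)=\sum_{g\in\mathcal{G}}q_g\min\{|A\cap g|,1\},
\]
where $\mathcal{G}$ is a family of distinct sets covering $V$ and all $q_g>0$. It is {\em unweighted} if all $q_g=1$. Group functions are {\em graph-representable}: up to a constant, $F(A)$ is the minimum capacity of a source-sink cut whose source side meets $V$ in $A$, in a network with auxiliary nodes \cite{KY15}.

A set $A$ is {\em tight} for $\bs t\in P_+(F)$ if $\bs t(A)=F(A)$. We use three standard facts \cite{Edm70,Fuj05}.
\begin{itemize}
\item[(F1)] For $\bs h\ge0$, we have $\max_{\bs t\in P_+(F)}\bs h^\top\bs t=\int_0^\infty F(\{i\mid h_i>\eta\})\,d\eta$.
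\item[(F2)] If $A$ and $B$ are tight for $\bs t$, then so are $A\cup B$ and $A\cap B$. In this case $F(A)+F(B)=F(A\cup B)+F(A\cap B)$.
\item[(F3)] The function $A\mapsto F(A)-\bs\phi(A)$ has a smallest minimizer, which is nondecreasing in $\bs\phi\in\R^V$.
\end{itemize}

\subsection{Path Terminology}
\label{ssec:path}

The {\em path} of $\bs z\in\R^V$ is the continuous curve
\[
\bs w(\lambda):=\prox_{\lambda\Omega_{F,p}}(\bs z)=\argmin_{\bs w\in\R^V}\frac12\|\bs z-\bs w\|_2^2+\lambda\,\Omega_{F,p}(\bs w)\qquad(\lambda>0).
\]
Sign changes of $\bs z$ carry over to $\bs w$, and zero entries stay zero. We therefore assume that all $z_i>0$. Put
\[
s_i(\lambda):=z_i-w_i(\lambda),\qquad t_i(\lambda):=\Bigl(\frac{s_i(\lambda)}{\lambda}\Bigr)^r,\qquad h_i(\lambda):=\frac{w_i(\lambda)}{s_i(\lambda)^{r-1}}.
\]
For $r=1$ this means $h_i=w_i$. For $r>1$ the denominator is positive, by Lemma~\ref{lem:cuts} below.

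\begin{definition}[Level sets and knots]
A {\em level set} at $\lambda$ is a nonempty set of the form $\{i\mid h_i(\lambda)>\eta\}$ with $\eta>0$. A {\em knot} is a value $\lambda>0$ at which $\bs w(\cdot)$ is not real-analytic.
\end{definition}

The level sets at $\lambda$ are the members of the chain in \cite{KY15} that lie in the support of the solution. Their successive differences are the disjoint groups on which the penalty acts at $\bs w(\lambda)$ \cite{OB12}. For a piecewise linear path, the knots are the usual changes of slope. Note that knots are defined by the solution alone, so a lower bound on their number does not depend on any algorithm.

\section{Two-Parameter Formulation of the Path}
\label{sec:formulation}

Section~\ref{ssec:cuts} relates level sets and knots to minimum cuts. Section~\ref{ssec:exponent} identifies where the exponent enters.

\subsection{Level Sets as Minimum Cuts}
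\label{ssec:cuts}

For $z>0$ and $\eta\ge0$, let $\sigma(z,\eta)$ be the positive root of $\sigma+\eta\sigma^{r-1}=z$ if $r>1$, and let $\sigma(z,\eta):=z-\eta$ if $r=1$. It is strictly decreasing in $\eta$, and $s_i=\sigma(z_i,h_i)$. Define
\[
\phi_i:=\Bigl(\frac{\sigma(z_i,\eta)}{\lambda}\Bigr)^r\qquad\text{and}\qquad F_{\lambda,\eta}(A):=F(A)-\bs\phi(A).
\]
The next lemma is the threshold property of \cite{NA12,KY15} in our notation. The parameter $\alpha$ of \cite{KY15} equals $-\lambda^r\eta/r$.

\begin{lemma}
\label{lem:cuts}
We have $0\le\bs s(\lambda)\le\bs z$ and $\bs t(\lambda)\in P_+(F)$, and all $s_i(\lambda)>0$ if $r>1$. Every level set at $\lambda$ is tight for $\bs t(\lambda)$. For $\eta>0$, the smallest and the largest minimizers of $F_{\lambda,\eta}$ are $\{i\mid h_i(\lambda)>\eta\}$ and $\{i\mid h_i(\lambda)\ge\eta\}$.
\end{lemma}

Level sets can change without a knot, because the values $h_i$ of two unrelated variables may cross. We detect actual knots with the following test.

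\begin{lemma}
\label{lem:knots}
If a level set at $\lambda'$ is not tight for $\bs t(\lambda)$, then $\lambda\neq\lambda'$ and there is a knot strictly between $\lambda$ and $\lambda'$.
\end{lemma}

\subsection{Dependence on the Exponent}
\label{ssec:exponent}

Our long paths come from data close to the all-ones vector. For $\theta\in(0,1)$, put $\eta(\theta):=(1-\theta)/\theta^{r-1}$. Then $\sigma(z,\eta(\theta))=\theta y$, where $y$ solves
\begin{equation}
\label{eq:y}
\theta y+(1-\theta)y^{r-1}=z.
\end{equation}
With $H(z,\theta):=y^r$, the capacities at $\eta=\eta(\theta)$ are
\begin{equation}
\label{eq:phi}
\phi_i=(\theta/\lambda)^r\,H(z_i,\theta).
\end{equation}

\begin{lemma}
\label{lem:taylor}
Let $D(\theta):=\theta+(1-\theta)(r-1)$ and $\kappa(\theta):=(r-1)/D(\theta)^2$. For $|x|\le1/2$,
\[
H(1+x,\theta)=1+\frac{r}{D(\theta)}\Bigl(x+\frac{\kappa(\theta)}{2}\,x^2+O(|x|^3)\Bigr),
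\]
where the implied constant depends only on $r$. For $r>1$, the function $H$ and this estimate extend continuously to $\theta\in[0,1]$.
\end{lemma}

This expansion explains the three columns of Table~\ref{tab:summary}. The slope $r/D(\theta)$ is constant only for $p=2$. The relative curvature $\kappa(\theta)$ is constant only for $p=2$ and $p=\infty$; for the other exponents it runs from $\kappa(0)=1/(r-1)$ to $\kappa(1)=r-1$. We use the varying slope for weighted groups and the varying curvature for unweighted groups.

\section{Penalties with Short Paths}
\label{sec:short}

We treat $p=2$ in Section~\ref{ssec:two} and $p=\infty$ in Section~\ref{ssec:inf}.

\subsection{Straight Paths for $p=2$}
\label{ssec:two}

For $p=2$ we have $\phi_i=z_i^2/(\lambda(1+\eta))^2$, so the two parameters merge into one. Let $M(\nu)$ be the smallest minimizer of $F(A)-\nu^{-2}\|\bs z_A\|_2^2$, and let $\rho_i:=\sup\{\nu>0\mid i\in M(\nu)\}$. The following is implicit in the decomposition algorithm of \cite{OB12}.

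\begin{proposition}
\label{prop:two}
For $p=2$, we have $0<\rho_i<\infty$ and
\begin{equation}
\label{eq:straight}
w_i(\lambda)=z_i\max\{1-\lambda/\rho_i,\,0\}\qquad(i\in V,\ \lambda>0).
\end{equation}
The path has at most $d$ knots and at most $d$ level sets in total. If $F$ is graph-representable, then one parametric maxflow computation gives the whole path.
\end{proposition}

Eq.~\eqref{eq:straight} is the soft-thresholding rule of the Lasso and of the non-overlapping group Lasso. We say that a norm $\Omega$ has {\em straight paths} if, for every $\bs z\in\R^V$, there are $\rho_i\in(0,\infty)$ such that $\prox_{\lambda\Omega}(\bs z)$ is given by Eq.~\eqref{eq:straight}. A norm is {\em absolute} if it depends only on the absolute values of the entries. Neither condition mentions a set function, yet together they force submodularity.

\begin{theorem}
\label{th:straight}
An absolute norm on $\R^V$ has straight paths if and only if it equals $\Omega_{F,2}$ for a nondecreasing submodular function $F$ with $F(\emptyset)=0$ and $F(\{i\})>0$ for all $i$.
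\end{theorem}

\subsection{Integer-Valued Functions for $p=\infty$}
\label{ssec:inf}

For $p=\infty$ we have $\lambda F_{\lambda,\eta}(A)=\lambda F(A)+\eta|A|-\bs z(A)$. The two parameters do not merge, but their coefficients do not involve the data. A standard counting argument therefore applies.

\begin{proposition}
\label{prop:inf}
If $p=\infty$ and $F$ is integer-valued, then every path has at most $dF(V)$ level sets in total and at most $2dF(V)$ knots. For an unweighted group function and rational $\bs z$, the whole path is computable in polynomial time.
\end{proposition}

\section{Penalties with Long Paths}
\label{sec:long}

We now show that neither proposition extends to another exponent. Weighted groups are treated in Section~\ref{ssec:weighted}, unweighted groups in Section~\ref{ssec:unweighted}, and computational hardness in Section~\ref{ssec:hard}.

\subsection{Weighted Groups}
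\label{ssec:weighted}

\begin{theorem}
\label{th:weighted}
Let $p\in(1,\infty]\setminus\{2\}$ and $d\ge2$. There are a group function with groups of size at most two and a vector $\bs z$ such that every nonempty subset of $V$ is a level set somewhere on the path. This path has at least $\binom{d}{\lfloor d/2\rfloor}-1$ knots.
\end{theorem}

The number of level sets is the largest possible. The function in the proof can be taken arbitrarily close to $F(A)=|A|$, whose penalty is the $\ell_1$-norm for every $p$.

\subsection{Unweighted Groups and Network Construction}
\label{ssec:unweighted}

For $p=\infty$, Proposition~\ref{prop:inf} shows that Theorem~\ref{th:weighted} cannot hold without weights. For the remaining exponents, the data can take over the role of the weights.

\begin{theorem}
\label{th:unweighted}
For every $n\ge1$, there is a simple graph with $d=9n^2+10n+5$ vertices, $2d$ edges and maximum degree at most five that has the following property. Let $F$ be the unweighted group function whose groups are the edges. Then, for every $p\in(1,\infty)\setminus\{2\}$, the path of some rational $\bs z$ has at least $2^n-1=2^{\Omega(\sqrt d)}$ knots.
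\end{theorem}

For the same $F$ and any $\bs z$, there are at most $d$ knots for $p=2$ and at most $4d^2$ knots for $p=\infty$.

The proof simulates an arbitrary parametric closure problem. A {\em closure instance} is a directed graph without loops on a node set $U$, with an affine profit $\pi_u(\tau)$ for each node $u$. The slopes of the profits may have either sign. A set $X\subseteq U$ is {\em closed} if no arc leaves it, and its profit is $\sum_{u\in X}\pi_u(\tau)$. A closed set is {\em $\delta$-optimal at $\tau$} if no closed set exceeds its profit by $\delta$ or more.

Given a closure instance, we construct the groups in three steps.
\begin{enumerate}
\item Add an isolated node $*$ of profit zero. For each $u\in U\cup\{*\}$, create a {\em block} $V_u$ of $n_u:=5+\deg(u)$ variables, where $\deg(u)$ counts both entering and leaving arcs. Number the block modulo $n_u$, and add the arcs $k\to k+1$ and $k\to k+2$ for all $k$.
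\item For each arc $(u,v)$ of the instance, choose $i\in V_u$ and $j\in V_v$ that have not been chosen before. Replace the arc $j-2\to j$ by the arc $i\to j$.
\item Let $\mathcal{G}$ consist of the resulting arcs, with their directions ignored.
\end{enumerate}
The underlying graph is simple because $n_u\ge5$. Every variable has in-degree two and out-degree at most three. Counting each group at its head gives
\begin{equation}
\label{eq:out}
F(A)=2|A|+\out(A),
\end{equation}
where $\out(A)$ is the number of arcs leaving $A$. Each block keeps its directed Hamiltonian cycle. Hence $\out(A)=0$ if and only if $A=V_X:=\bigcup_{u\in X}V_u$ for a closed set $X\subseteq U\cup\{*\}$.

It remains to encode the profits. By Lemma~\ref{lem:taylor}, the capacity of a block depends on the mean of its data and, with the varying coefficient $\kappa(\theta)$, on their variance. These two moments can store the two coefficients of an affine function. A variance is nonnegative, so we obtain slopes of both signs by measuring it against the reference block $V_*$.

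\begin{lemma}
\label{lem:transfer}
Fix $p\in(1,\infty)\setminus\{2\}$. Given a rational closure instance and a rational $\delta\in(0,1]$, one can compute in polynomial time a positive rational vector $\bs z$, equal to $1$ on all but two variables of each block, with the following property. There are continuous functions $\lambda(\theta)$ and $\tau(\theta)$ on $[0,1]$ with $\lambda(0)=0$, $\lambda(\theta)>0$ for $\theta>0$, and $\tau((0,1))\supseteq[-1,1]$. For every $\theta\in(0,1)$, the following hold at $(\lambda,\eta)=(\lambda(\theta),\eta(\theta))$.
\begin{itemize}
\item[{\rm(i)}] The smallest minimizer of $F_{\lambda,\eta}$ is $V_X$, where $X\subseteq U$ is closed and $\delta$-optimal at $\tau(\theta)$.
\item[{\rm(ii)}] If $\pi_u(\tau(\theta))\ge\delta$, then $\bs\phi(V_u)>2n_u$.
\item[{\rm(iii)}] $h_j(\lambda)=\eta$ for all $j\in V_*$.
\end{itemize}
\end{lemma}

Theorem~\ref{th:unweighted} is obtained by applying this lemma to the binary counter in Appendix~\ref{app:counter}.

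\subsection{Hardness of Path Queries}
\label{ssec:hard}

A long path might still have a short description from which one can answer questions about it. We consider one of the simplest such questions.

\begin{quote}
{\sc Overtaking}$_p$: given unweighted groups, a positive rational $\bs z$ and two variables $i$ and $j$, is there a $\lambda>0$ with $w_i(\lambda)>w_j(\lambda)$?
\end{quote}

\begin{theorem}
\label{th:hard}
{\sc Overtaking}$_p$ is solvable in polynomial time for $p\in\{2,\infty\}$. For every other fixed $p>1$ it is NP-hard, even if the groups are the edges of a simple graph of maximum degree at most five.
\end{theorem}

\section{Related Work}
\label{sec:related}

The norms $\Omega_{F,p}$ are due to Bach~(2010)~\cite{Bac10} for $p=\infty$ and to Obozinski~\&~Bach~(2012)~\cite{OB12} in general. The chain in Proposition~\ref{prop:two} is that of the lexicographically optimal base of Fujishige~(1980)~\cite{Fuj80} with weights $z_i^2$. The last step in the proof of Theorem~\ref{th:straight} adapts the classical argument that the greedy property implies submodularity \cite{Edm70,Fuj05}. Jenatton~et~al.~(2011)~\cite{JMOB11} found the exponents $2$ and $\infty$ to be special in another sense, namely that the proximal operator of a tree-structured sum of norms is then a composition of group-wise operators. We know of no earlier bound on the number of knots for $\Omega_{F,p}$ with $p\notin\{2,\infty\}$.

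Exponentially long paths are known for the Lasso \cite{MY12} and the support vector machine \cite{GJM12}, where they are produced by the design matrix. For proximal problems, previous work concerns mainly polyhedral penalties. Bach~(2011)~\cite{Bac11} gave conditions under which the path of a Lov\'asz extension only merges variables. Bento~et~al.~(2018)~\cite{BFR18} proved that the weighted one-dimensional fused Lasso has $\Theta(d^2)$ segments in the worst case.

The combinatorial parts of our lower bounds build on work on linear parametric cuts. Carstensen~(1983)~\cite{Car83} showed that one non-monotone parameter can give exponentially many minimum cuts. Allman~et~al.~(2022)~\cite{ALM22} showed the same for two monotone parameters, and the first step in the proof of Theorem~\ref{th:weighted} is a variant of their result in which one parameter multiplies $|A|$. The counter in Appendix~\ref{app:counter} is in the spirit of \cite{Car83}, written as a closure problem \cite{Pic76}; parametric closures were studied by Eppstein~(2018)~\cite{Epp18}. The idea of turning an exponential counter into a hardness proof is taken from Disser~\&~Skutella~(2015)~\cite{DS15}. These constructions all place large or finely tuned numbers in the network. The new ingredient is Lemma~\ref{lem:transfer}, which stores these numbers in the data of an unweighted proximal problem.

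\section{Conclusions}
\label{sec:concl}

We classified the exponents of $\Omega_{F,p}$ by the complexity of the proximal path. The two exponents with a closed-form step in \cite{KY15} are exactly those for which unweighted groups always give polynomially many knots. Of the two, only $p=2$ keeps this property under weights, and its straight paths characterize the norms $\Omega_{F,2}$.

Two questions remain open. First, we do not know whether the bound $2^{\Omega(\sqrt d)}$ can be raised to $2^{\Omega(d)}$ with polynomially many unweighted groups. Second, our lower bounds concern exact paths and use data with polynomially many bits. They do not preclude short approximate paths, and it would be useful to bound the number of knots for $p\notin\{2,\infty\}$ when the data have only $O(\log d)$ bits.

\appendix

\section{Details of the Counter}
\label{app:counter}

For $\bs x,\bs y\in\{0,1\}^n$ and $\tau\in\R$, define
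\[
\Pi_\tau(\bs x,\bs y):=\sum_{k=1}^n16^{-k}\Bigl(\alpha_kx_k+\alpha_k'y_k+\frac{4^{-k}}{15}\,x_ky_k\Bigr),
\]
where
\[
\alpha_k:=\tau-\sum_{j<k}4^{-j}(1-2y_j)-\frac{4^{-k}}3,\qquad
\alpha_k':=\sum_{j<k}4^{-j}(2x_j-1)-\tau-\frac{4^{-k}}3.
\]
When $\Pi_\tau$ is expanded, its linear coefficients are affine in $\tau$. Its other monomials are the $n^2$ products $x_jy_k$. Their coefficients are independent of $\tau$ and are at least $\gamma:=64^{-n}/15$.

\paragraph{The counter.}
The nodes are $u_k$, $v_k$ and $e_{jk}$ for $1\le j,k\le n$. Their profits are the coefficients of $x_k$, $y_k$ and $x_jy_k$ in $\Pi_\tau$, respectively. The arcs are $e_{jk}\to u_j$ and $e_{jk}\to v_k$. We call $u_k$ and $v_k$ the positive and the negative {\em literal} of the $k$-th Boolean variable. For an assignment $\bs\chi\in\{-1,1\}^n$, let $\tau_{\bs\chi}:=\sum_k4^{-k}\chi_k\in[-1,1]$. The literal $u_k$ is true under $\bs\chi$ if $\chi_k=1$, and $v_k$ is true otherwise.

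\paragraph{Attaching a formula.}
Consider a formula in conjunctive normal form with $m$ clauses, and put $\delta:=\gamma/(2m+1)$. For each clause, add a node of profit $-2\delta$ and an arc to it from each literal of the clause. If $m\ge1$, add also an output node $o$ of profit $\delta$ with an arc to every clause node. The case $m=0$ is the plain counter.

\begin{lemma}
\label{lem:counter}
Let $X$ be closed and $\delta$-optimal at $\tau\in\R$.
\begin{itemize}
\item[{\rm(i)}] For each $k$, the set $X$ contains at most one of $u_k$ and $v_k$.
\item[{\rm(ii)}] If $\tau=\tau_{\bs\chi}$, then the literals in $X$ are exactly those true under $\bs\chi$.
\item[{\rm(iii)}] If $m\ge1$, then $o\in X$ if and only if every clause has a literal in $X$.
\end{itemize}
\end{lemma}

\section{Proofs}
\label{app:proofs}

\subsection*{Lemma~\ref{lem:cuts}}

By Moreau's decomposition, $\bs s/\lambda$ is the Euclidean projection of $\bs z/\lambda$ onto the dual unit ball, and $\bs w^\top\bs s/\lambda=\Omega_{F,p}(\bs w)$. The ball is closed under shrinking the absolute values of entries, so $0\le\bs s\le\bs z$. Thus $\bs t$ lies in $P_+(F)$ and maximizes $\sum_iw_it_i^{1/r}$ there.

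Suppose that $r>1$ and $t_i=0$. Then $w_i=z_i>0$. Moving to the feasible point $(1-\eps)\bs t+\eps F(\{i\})\bs e_i$ gains a term of order $\eps^{1/r}$ and loses $O(\eps)$, a contradiction. Hence all $s_i>0$ when $r>1$.

For every $r\ge1$, the gradient of the objective at $\bs t$ is $(\lambda^{r-1}/r)\bs h$. Therefore $\bs t$ maximizes $\bs h^\top\bs t=\int_0^\infty\bs t(\{i\mid h_i>\eta\})\,d\eta$ over $P_+(F)$. By (F1), all level sets are tight.

Finally, $t_i-\phi_i$ has the sign of $\eta-h_i$, because $s_i=\sigma(z_i,h_i)$. For every $A$,
\[
F_{\lambda,\eta}(A)\ge\sum_{i\in A}(t_i-\phi_i)\ge\sum_{i\in V}\min\{t_i-\phi_i,0\}.
\]
Both inequalities are equalities if and only if $A$ is tight and $\{i\mid h_i>\eta\}\subseteq A\subseteq\{i\mid h_i\ge\eta\}$. Each of these two bounding sets is empty or a level set, and so it is tight. \qed

\subsection*{Lemma~\ref{lem:knots}}

Let $A$ be the level set. Lemma~\ref{lem:cuts} gives $\lambda\ne\lambda'$. Being a level set means that $\min_{i\in A}h_i$ is larger than $0$ and larger than every $h_j$ with $j\notin A$. Since $\bs h$ is continuous, $A$ is a level set, and hence tight, throughout a neighborhood of $\lambda'$.

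Suppose that the open interval between $\lambda$ and $\lambda'$ has no knot. Then each $t_i$ is analytic on it; for $r>1$ this uses $s_i>0$. The analytic function $\sum_{i\in A}t_i-F(A)$ vanishes on a subinterval, and so on the whole interval. By continuity it vanishes at $\lambda$, a contradiction. \qed

\subsection*{Lemma~\ref{lem:taylor}}

For $r=1$ we have $H(1+x,\theta)=1+x/\theta$ exactly. Let $r>1$. For $\theta\in[0,1]$, the left side of Eq.~\eqref{eq:y} maps $(0,\infty)$ onto itself and has a positive derivative in $y$. Hence $H$ is smooth on $(0,\infty)\times[0,1]$.

At $y=1$, the first two derivatives of the left side are $D$ and $(1-\theta)(r-1)(r-2)=(r-1)(D-1)$. So at $z=1$ we have $y'=1/D$ and $y''=-(r-1)(D-1)/D^3$. This gives
\[
H'=\frac rD,\qquad H''=\frac{r(r-1)}{D^2}-\frac{r(r-1)(D-1)}{D^3}=\frac rD\,\kappa.
\]
On $[1/2,3/2]\times[0,1]$, both $D$ and the third derivative of $H$ in $z$ are bounded. Taylor's theorem gives the claim. \qed

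\subsection*{Proposition~\ref{prop:two}}

We have $M(\nu)=V$ for small $\nu$ and $M(\nu)=\emptyset$ for large $\nu$, so $0<\rho_i<\infty$. For $\nu>\lambda$, Lemma~\ref{lem:cuts} with $\eta=\nu/\lambda-1$ gives
\[
M(\nu)=\{\,i\mid\lambda(1+h_i(\lambda))>\nu\,\}.
\]
Hence $\lambda(1+h_i(\lambda))=\max\{\lambda,\rho_i\}$, and Eq.~\eqref{eq:straight} follows from $s_i=z_i/(1+h_i)$. The knots are the values $\rho_i$, and each level set has the form $\{i\mid\rho_i>\nu\}$.

In a network representing $F$, add an arc of capacity $\mu z_i^2$ from the source to each $i\in V$. For $\mu=\nu^{-2}$, the smallest source side of a minimum cut meets $V$ in $M(\nu)$. These capacities are linear and increasing in $\mu$. The algorithm of Gallo~et~al.~\cite{GGT89} therefore finds all breakpoints and the corresponding cuts, and thus all $\rho_i$, within the asymptotic time bound of one run of the preflow algorithm. \qed

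\subsection*{Theorem~\ref{th:straight}}

Sufficiency is Proposition~\ref{prop:two}. Conversely, let $\Omega$ be an absolute norm with straight paths, and let $K$ be its dual unit ball. For nonempty $A\subseteq V$, let $\Omega_A$ be the restriction of $\Omega$ to $\R^A$. By Eq.~\eqref{eq:straight}, a path that starts in $\R^A$ stays there, so $\Omega_A$ has straight paths too. Recall that $\bs s$ is a subgradient of a norm at $\bs w$ if and only if it maximizes $\bs w^\top\bs s$ over the dual unit ball.

\paragraph{Step 1: $\Omega_A$ is differentiable at positive vectors.}
Let $\bs w\in\R^A$ be positive, let $\bs s\in\partial\Omega_A(\bs w)$, and put $\bs z:=\bs w+\bs s$. Then $\prox_{\Omega_A}(\bs z)=\bs w$. Eq.~\eqref{eq:straight} gives $\rho_i>1$ and $s_i=z_i/\rho_i$ for $i\in A$. Thus $\prox_{\lambda\Omega_A}(\bs z)=\bs z-\lambda\bs s$ for all $\lambda$ near $1$, which means that
\begin{equation}
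\label{eq:line}
\bs s\in\partial\Omega_A(\bs w+\tau\bs s)\quad\text{for all sufficiently small }|\tau|.
\end{equation}
Let $\bs s'$ be any subgradient at $\bs w$. Then $(\bs s-\bs s')^\top(\bs w+\tau\bs s)\ge0$ for small $|\tau|$, with equality at $\tau=0$. Hence $(\bs s-\bs s')^\top\bs s=0$. By symmetry $(\bs s-\bs s')^\top\bs s'=0$, and so $\bs s=\bs s'$. Being convex, $\Omega_A$ is thus continuously differentiable on the open positive orthant.

\paragraph{Step 2: the gradient has constant length.}
The set $Z:=\{\bs z\in\R^A\mid\prox_{\Omega_A}(\bs z)>0\}$ is open. It is connected, since it is the image of the open orthant under $\bs w\mapsto\bs w+\nabla\Omega_A(\bs w)$. Take a segment $\bs z(u)$ in $Z$, and write $\bs w(u):=\prox_{\Omega_A}(\bs z(u))$ and $\bs s(u):=\bs z(u)-\bs w(u)$. The curve $\bs s(u)$ is Lipschitz and lies in the dual unit ball of $\Omega_A$.

Let $u_0$ be an interior point at which this curve is differentiable. By Eq.~\eqref{eq:line}, the function $u\mapsto\bs s(u)^\top(\bs w(u_0)+\tau\bs s(u_0))$ is maximized at $u_0$ for all small $|\tau|$. Its derivative at $u_0$ vanishes for all these $\tau$, so $\dot{\bs s}(u_0)^\top\bs s(u_0)=0$. Hence $\|\bs s\|_2$ is constant on the segment, and therefore on $Z$. In other words, $\|\nabla\Omega_A\|_2^2$ is constant on the open orthant. Call this constant $F(A)$, and let $F(\emptyset):=0$.

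For positive $\bs w\in\R^A$ we have $\Omega_A(\bs w)=\bs w^\top\nabla\Omega_A(\bs w)$. By continuity and absoluteness,
\begin{equation}
\label{eq:lip}
\Omega_A(\bs w)\le F(A)^{1/2}\|\bs w\|_2\qquad(\bs w\in\R^A).
\end{equation}
For $B\subseteq A$, this bounds the length of every subgradient of $\Omega_B$ by $F(A)^{1/2}$. So $F$ is nondecreasing. Also $F(\{i\})=\Omega(\bs e_i)^2>0$.

\paragraph{Step 3: $\Omega=\Omega_{F,2}$.}
The definition of $\Omega_{F,2}$ makes sense without submodularity. It is the support function of $K_F:=\{\bs s\mid\|\bs s_A\|_2^2\le F(A)\ (\forall A)\}$. For $\bs s\in K$, Eq.~\eqref{eq:lip} gives $\|\bs s_A\|_2^2\le\Omega(\bs s_A)\le F(A)^{1/2}\|\bs s_A\|_2$. Thus $K\subseteq K_F$.

Let $\bs z$ be positive. Let $\nu_1>\dots>\nu_k$ be the distinct values of its $\rho_i$, and put $\nu_{k+1}:=0$. Define $B_j:=\{i\mid\rho_i\ge\nu_j\}$ and $s_i^*:=z_i/\rho_i$. For $\nu_{j+1}<\lambda<\nu_j$, the support of $\bs w(\lambda)$ is $B_j$, and the subgradient $(\bs z-\bs w(\lambda))/\lambda$ agrees with $\bs s^*$ on $B_j$. By Step~2, $\|\bs s^*_{B_j}\|_2^2=F(B_j)$. The case $j=k$ also shows that $\bs s^*\in K$.

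Since $\bs z=\sum_j(\nu_j-\nu_{j+1})\bs s^*_{B_j}$, the Cauchy--Schwarz inequality gives, for every $\bs s\in K_F$,
\[
\bs z^\top\bs s\le\sum_{j=1}^k(\nu_j-\nu_{j+1})F(B_j)=\bs z^\top\bs s^*.
\]
Hence the two norms agree on positive vectors, and so everywhere. We have also proved the following statement, in which uniqueness comes from strict concavity.
\begin{itemize}
\item[$(\star)$] For positive $\bs z$, the unique maximizer $\bs t$ of $\sum_iz_i\sqrt{t_i}$ over $P_+(F)$ is positive, and every set $\{i\mid z_i/\sqrt{t_i}\ge\nu\}$ is tight for it.
\end{itemize}

\paragraph{Step 4: $F$ is submodular.}
Fix $A,B\subseteq V$, and let $\bs c$ be the sum of their indicator vectors. For $\eps>0$, let $\bs t$ maximize $\bs c^\top\bs t+2\eps\sum_i\sqrt{t_i}$ over $P_+(F)$. As in the proof of Lemma~\ref{lem:cuts}, $\bs t$ is positive. The gradient at $\bs t$ has the entries $g_i:=c_i+\eps/\sqrt{t_i}$. With $z_i:=g_i\sqrt{t_i}$, the concave function in $(\star)$ has gradient $\bs g/2$ at $\bs t$, so $\bs t$ maximizes it as well. Hence $G_k:=\{i\mid g_i\ge k\}$ is tight for $k=1,2$.

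Put $C_1:=A\cup B$ and $C_2:=A\cap B$. Then $C_k\subseteq G_k$, and $t_i\le\eps^2$ for $i\in G_k\setminus C_k$. Therefore $F(C_k)\le F(G_k)=\bs t(G_k)\le\bs t(C_k)+d\eps^2$. Adding the two inequalities gives
\[
F(A\cup B)+F(A\cap B)\le\bs t(A)+\bs t(B)+2d\eps^2\le F(A)+F(B)+2d\eps^2.
\]
Letting $\eps\to0$ completes the proof. \qed

\subsection*{Proposition~\ref{prop:inf}}

By Lemma~\ref{lem:cuts}, a nonempty set $A$ is a level set at $\lambda$ if and only if it is the unique minimizer of $\lambda F(A)+\eta|A|-\bs z(A)$ for some $\eta>0$. It is then the unique maximizer of $\bs z(A)$ among the sets with the same pair $(|A|,F(A))$. There are at most $dF(V)$ such pairs.

The points $(\lambda,\eta)>0$ at which $A$ is the unique minimizer form an open convex polyhedron. So $A$ is a level set on an open interval of values of $\lambda$. Away from the endpoints of these intervals, the chain of level sets $A_1\subset\dots\subset A_k$ is locally constant. With $A_0:=\emptyset$, tightness gives
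\[
w_i=\frac{\bs z(A_j\setminus A_{j-1})-\lambda(F(A_j)-F(A_{j-1}))}{|A_j\setminus A_{j-1}|}\qquad(i\in A_j\setminus A_{j-1}),
\]
and $w_i=0$ outside $A_k$. This is affine in $\lambda$, so there are at most $2dF(V)$ knots.

The displayed vector is the solution, with the given chain, if and only if its values on the sets $A_j\setminus A_{j-1}$ are positive and strictly decreasing in $j$ and $\bs z-\bs w\in\lambda P_+(F)$. These conditions are linear in $\lambda$, so each chain occurs on an interval. For unweighted groups we have $F(V)\le|\mathcal{G}|$. If $\bs z$ is rational, each finite endpoint is a coordinate of a vertex of one of the polyhedra above, and so has polynomial bit length. Bisection and rational rounding find the endpoints one after another with polynomially many evaluations of the proximal operator. By Lemma~\ref{lem:cuts}, each evaluation is a parametric maxflow problem that is linear in $\eta$. \qed

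\subsection*{Theorem~\ref{th:weighted}}

\paragraph{Step 1: a linear family.}
We construct $\bs a,\bs b\in\R^V$ and $c_{ij}=c_{ji}>0$ such that every $A\subseteq V$ is the unique minimizer of
\[
E_{\xi,\tau}(B):=\bs a(B)-\sum_{\{i,j\}\subseteq B}c_{ij}-\xi|B|-\tau\bs b(B)
\]
at some point $(\xi_A,\tau_A)$. The case $d=0$ is trivial. Suppose that this has been done for $d-1$ elements, with all $|\tau_A|\le T$. Choose $L$ so large that $c_{id}:=L-(2T+2)b_i>0$ for all $i<d$. Keep the old points, and assign the point $(\xi_A-L,\tau_A+2T+2)$ to $A\cup\{d\}$. By the choice of $c_{id}$, the difference
\[
E_{\xi-L,\,\tau+2T+2}(B\cup\{d\})-E_{\xi,\tau}(B)
\]
does not depend on $B\subseteq\{1,\dots,d-1\}$.

Set $a_d:=(T+1)b_d$ with $b_d>0$. Then $a_d-\tau b_d$ is at least $b_d$ at the old points and at most $-b_d$ at the new points. For large $b_d$, the element $d$ thus belongs to no minimizer at an old point and to every minimizer at a new point. This completes the induction.

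\paragraph{Step 2: embedding.}
Since $r\neq2$, the values $r/D(\theta)$ for $\theta\in(0,1)$ fill an open interval. An affine change of $\tau$ can be absorbed in $\bs a$ and $\bs b$. We may thus assume that $\tau_A=r/D(\theta_A)$ with $\theta_A\in(0,1)$ for every $A$. For small $\eps>0$, let
\[
z_i:=1+\eps b_i,\qquad F(B):=|B|+\eps\bs a(B)-\eps\sum_{\{i,j\}\subseteq B}c_{ij}.
\]
This $F$ is the group function with weight $\eps c_{ij}$ on $\{i,j\}$ and weight $1+\eps a_i-\eps\sum_{j\ne i}c_{ij}>0$ on $\{i\}$.

Put $\lambda_A:=\theta_A(1+\eps\xi_A)^{-1/r}$. At $(\lambda_A,\eta(\theta_A))$, Eq.~\eqref{eq:phi} and Lemma~\ref{lem:taylor} give $\phi_i=1+\eps(\xi_A+\tau_Ab_i)+O(\eps^2)$. Hence
\[
F_{\lambda_A,\eta(\theta_A)}=\eps E_{\xi_A,\tau_A}+O(\eps^2).
\]
For small $\eps$, the unique minimizer of this function is $A$, for all $A$ simultaneously. By Lemma~\ref{lem:cuts}, every nonempty $A$ is a level set at $\lambda_A$.

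\paragraph{Step 3: knots.}
If neither of $A$ and $B$ contains the other, then
\[
F(A)+F(B)-F(A\cup B)-F(A\cap B)=\eps\sum_{i\in A\setminus B,\ j\in B\setminus A}c_{ij}>0.
\]
Since $A$ is tight for $\bs t(\lambda_A)$, (F2) shows that $B$ is not. By Lemma~\ref{lem:knots}, the values $\lambda_A$ with $|A|=\lfloor d/2\rfloor$ are distinct, and a knot lies strictly between any two of them. \qed

\subsection*{Lemma~\ref{lem:transfer}}

All implied constants in this proof depend only on $p$.

\paragraph{The data.}
As $r\notin\{1,2\}$, the number $1$ lies strictly between $\kappa(0)$ and $\kappa(1)$. Fix a rational $\nu>0$ such that $1-\nu$ and $1+\nu$ also lie strictly between them. Let $\tau(\theta):=(\kappa(\theta)-1)/\nu$, so that $\tau((0,1))\supseteq[-1,1]$. Write
\[
\pi_u(\tau(\theta))=L\,(a_u+b_u\kappa(\theta))
\]
with rationals $L\ge1$ and $|a_u|,|b_u|\le1$, where $a_*=b_*=0$. Put $\eps:=c\,\delta/(Ld^5)$, where $c>0$ is a sufficiently small rational constant depending on $p$. Choose a rational $\beta_u\ge0$ with $|\beta_u^2-(n_u+b_u)|\le\eps$. Give two variables of $V_u$ the values
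\[
1+\frac{\eps^2a_u}{2}+\eps\beta_u\qquad\text{and}\qquad1+\frac{\eps^2a_u}{2}-\eps\beta_u,
\]
and give the other variables the value $1$. This takes polynomial time, and $|z_i-1|\le2\eps d\le1/2$.

\paragraph{The capacities.}
Lemma~\ref{lem:taylor} gives, uniformly in $\theta\in[0,1]$,
\[
\sum_{i\in V_u}H(z_i,\theta)=n_u+\frac{r\eps^2}{D}\bigl(a_u+(n_u+b_u)\kappa+O(\eps d^3)\bigr).
\]
Let $\bar H(\theta)$ be the average of $H(z_i,\theta)$ over $V_*$. The case $u=*$ shows that $\bar H=1+(r\eps^2/D)(\kappa+O(\eps d^3))$. Define $\lambda(\theta):=\theta\,(\bar H(\theta)/2)^{1/r}$. By Eq.~\eqref{eq:phi}, we have $\phi_i=2H(z_i,\theta)/\bar H(\theta)$ at $(\lambda(\theta),\eta(\theta))$. Therefore
\[
\bs\phi(V_u)-2n_u=\zeta\,\tilde\pi_u,\qquad\text{where}\quad\zeta:=\frac{2r\eps^2}{DL\bar H}>0,\quad\tilde\pi_u=\pi_u(\tau(\theta))+O(L\eps d^4).
\]
Moreover, $\tilde\pi_*=0$ exactly, and $\phi_i=2+O(\eps d)$. For small $c$, we obtain
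\begin{equation}
\label{eq:errors}
\sum_{i\in V}|\phi_i-2|<1\qquad\text{and}\qquad\sum_{u\in U}|\tilde\pi_u-\pi_u(\tau(\theta))|<\delta.
\end{equation}
The second inequality proves (ii).

\paragraph{The minimizers.}
By Eq.~\eqref{eq:out}, $F_{\lambda,\eta}(A)=\out(A)-\sum_{i\in A}(\phi_i-2)$. If $\out(A)\ge1$, this is positive by Eq.~\eqref{eq:errors}, whereas $F_{\lambda,\eta}(\emptyset)=0$. So the minimizers are exactly the sets $V_X$ for which $X\subseteq U\cup\{*\}$ maximizes $\sum_{u\in X}\tilde\pi_u$ among closed sets.

The node $*$ is isolated and $\tilde\pi_*=0$. Hence $V_*$ is disjoint from the smallest minimizer and contained in the largest one. Lemma~\ref{lem:cuts} now gives (iii). Finally, replacing $\tilde\pi$ by $\pi$ changes the difference between the profits of any two sets by less than $\delta$, by Eq.~\eqref{eq:errors}. This proves (i). \qed

\subsection*{Lemma~\ref{lem:counter}}

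Let $x_k$ and $y_k$ indicate whether $u_k$ and $v_k$ belong to $X$. The clause nodes and the output node together contribute at most zero, because $o\in X$ forces all clause nodes into $X$. The profit of $X$ is therefore at most $\Pi_\tau(\bs x,\bs y)$. On the other hand, every $(\bs x',\bs y')$ gives a closed set of profit $\Pi_\tau(\bs x',\bs y')-2m\delta$: take its literals, all $e_{jk}$ with $x'_jy'_k=1$, and all clause nodes. Since $2\gamma-2m\delta\ge\delta$, no change of $(\bs x,\bs y)$ can increase $\Pi_\tau$ by $2\gamma$ or more.

Switching $x_k$ from $0$ to $1$ changes $\Pi_\tau$ by $16^{-k}\alpha_k+R$, where
\[
0\le R\le\frac{64^{-k}}{15}+2\cdot4^{-k}\sum_{l>k}16^{-l}\le\frac{64^{-k}}5.
\]
As $(1/3-1/5)\,64^{-k}\ge2\gamma$, we conclude that
\begin{equation}
\label{eq:rule}
\alpha_k\ge4^{-k}/3\ \Rightarrow\ x_k=1,\qquad\alpha_k\le-4^{-k}/3\ \Rightarrow\ x_k=0.
\end{equation}
The same holds for $\alpha'_k$ and $y_k$.

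\paragraph{{\rm(i)}}
Suppose inductively that $x_j+y_j\le1$ for all $j<k$. Then
\[
\alpha_k+\alpha_k'=2\sum_{j<k}4^{-j}(x_j+y_j-1)-\frac23\,4^{-k}\le-\frac23\,4^{-k}.
\]
By Eq.~\eqref{eq:rule}, $x_k=0$ or $y_k=0$.

\paragraph{{\rm(ii)}}
Suppose inductively that $2x_j-1=1-2y_j=\chi_j$ for all $j<k$. With $\Delta:=\sum_{j\ge k}4^{-j}\chi_j$, we have $\alpha_k=\Delta-4^{-k}/3$ and $\alpha_k'=-\Delta-4^{-k}/3$. Since $\chi_k\Delta\ge(2/3)4^{-k}$, Eq.~\eqref{eq:rule} gives $(x_k,y_k)=(1,0)$ if $\chi_k=1$, and $(0,1)$ otherwise.

\paragraph{{\rm(iii)}}
If every clause has a literal in $X$, then all clause nodes are in $X$. If in addition $o\notin X$, then adding $o$ gains $\delta$. If $o\in X$ and some clause has no literal in $X$, then removing $o$ and the node of that clause gains $\delta$. Both changes keep the set closed, so both contradict $\delta$-optimality. \qed

\subsection*{Theorem~\ref{th:unweighted}}

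Apply the construction of Section~\ref{ssec:unweighted} and Lemma~\ref{lem:transfer} to the plain counter, for which $\delta=\gamma$. The counter has $n^2+2n$ nodes and $2n^2$ arcs, so $d=5(n+1)^2+4n^2$. For each $\bs\chi\in\{-1,1\}^n$, choose $\theta_{\bs\chi}\in(0,1)$ with $\tau(\theta_{\bs\chi})=\tau_{\bs\chi}$, and put $\lambda_{\bs\chi}:=\lambda(\theta_{\bs\chi})$.

Take $\bs\chi\ne\bs\chi'$, and let $X$ and $X'$ be the closed sets given by Lemma~\ref{lem:transfer}(i) at $\theta_{\bs\chi}$ and $\theta_{\bs\chi'}$. By Lemma~\ref{lem:counter}(ii), their literals are those true under $\bs\chi$ and $\bs\chi'$. By Lemma~\ref{lem:cuts}, $V_X$ is a level set at $\lambda_{\bs\chi}$ and $V_{X'}$ is a level set at $\lambda_{\bs\chi'}$. Choose $k$ with $\chi_k\ne\chi'_k$, and let $e:=e_{kk}$. Each of $X$ and $X'$ contains only one of $u_k$ and $v_k$, so $e\notin X\cup X'$. The union contains both, so $X\cup X'\cup\{e\}$ is closed.

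Suppose that $V_{X'}$ is tight for $\bs t:=\bs t(\lambda_{\bs\chi})$. Then $V_{X\cup X'}$ is tight by (F2), and Eq.~\eqref{eq:out} gives
\[
\bs t(V_e)\le F(V_{X\cup X'\cup\{e\}})-F(V_{X\cup X'})=2n_e.
\]
However, $e\notin X$ implies $h_i(\lambda_{\bs\chi})\le\eta(\theta_{\bs\chi})$, and so $t_i\ge\phi_i$, for all $i\in V_e$. The profit of $e$ is at least $\delta$. Hence Lemma~\ref{lem:transfer}(ii) gives $\bs t(V_e)\ge\bs\phi(V_e)>2n_e$, a contradiction.

By Lemma~\ref{lem:knots}, the $2^n$ values $\lambda_{\bs\chi}$ are distinct, and a knot lies strictly between any two of them. \qed

\subsection*{Theorem~\ref{th:hard}}

For $p=2$, Eq.~\eqref{eq:straight} shows that the answer is yes if and only if $z_i>z_j$ or $\rho_i>\rho_j$. The rational numbers $\rho_i^2$ and $\rho_j^2$ are computed by Proposition~\ref{prop:two}. For $p=\infty$, we compute the piecewise linear path by Proposition~\ref{prop:inf} and inspect its pieces.

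For the other exponents, we reduce from satisfiability. Attach a given formula with $m\ge1$ clauses to the counter, and apply Lemma~\ref{lem:transfer}. Choose $i\in V_o$ and $j\in V_*$ with $z_i=z_j=1$. For these two variables, $w=1-\sigma(1,h)$ is the same strictly increasing function of $h$. Let $\theta\in(0,1)$, and let $X$ be the set in Lemma~\ref{lem:transfer}(i). By Lemma~\ref{lem:transfer}(iii) and Lemma~\ref{lem:cuts},
\[
w_i(\lambda(\theta))>w_j(\lambda(\theta))\iff h_i(\lambda(\theta))>\eta(\theta)\iff o\in X.
\]

Suppose that $\bs\chi$ satisfies the formula, and choose $\theta$ with $\tau(\theta)=\tau_{\bs\chi}$. Then $o\in X$ by Lemma~\ref{lem:counter}(ii) and (iii), so the answer is yes.

Suppose that the formula is unsatisfiable. By Lemma~\ref{lem:counter}(i) and (iii), we have $o\notin X$ for every $\theta\in(0,1)$. Put $\bar\lambda:=\lambda(1)$. The values $\lambda(\theta)$ cover $(0,\bar\lambda)$, so $w_i\le w_j$ on this interval. As $\theta\to1$, we have $0\le h_i(\lambda(\theta))\le\eta(\theta)\to0$, and thus $h_i(\bar\lambda)=0$. For fixed $\eta$, the capacities $\bs\phi$ decrease with $\lambda$. By (F3) and Lemma~\ref{lem:cuts}, $h_i$ is therefore nonincreasing. Hence $w_i=0\le w_j$ for all $\lambda\ge\bar\lambda$, and the answer is no. \qed

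\end{document}
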